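# Correct Selection under Gaussian Markov Random Field Priors: Sharp Budgets and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting the best of $n$ feasible solutions on a $d$-dimensional lattice when the objective function is observed with noise and is drawn from the Gaussian Markov random field (GMRF) of Salemi, Song, Nelson and Staum. That prior was introduced so that a correct-selection guarantee would not require simulating every solution. We ask how much simulation the guarantee does require, and determine the asymptotic minimum over all adaptive procedures. In the interior of the parameter space the budget has order $n/(\log\log n)^d$, and its constant, at every confidence level, solves a covering problem for an explicit convex body. On the boundary imposed by positive definiteness the order is $n/(\log n)^2$ for $d=3$, $n/(\log n\log\log n)$ for $d=4$, and $n/(\log n)^{d/(2d-4)}$ for $d\ge5$. There we find the exact constants as the error probability tends to zero. A multiresolution screening algorithm attains all of these budgets.

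## 1 Introduction

In discrete optimization via simulation (DOvS), each feasible solution can be assessed only by running a stochastic model. Ranking and selection procedures identify the best solution with a prescribed probability, but they simulate every solution. When the decision variables are integer-ordered, a replication at one solution also says something about nearby solutions, and one hopes to obtain the same guarantee for less.

Salemi et al. [2019] pursue this goal by modeling the objective function as a nearest-neighbor GMRF. Their Gaussian Markov Improvement Algorithm (GMIA) and its multiresolution version converge as the simulation effort grows on a fixed feasible region. Later work has reduced the computation per iteration [Semelhago et al., 2021] and studied the long-run allocation produced by their sampling criterion [Chen and Ryzhov, 2019]. These results leave a basic question open. *If the prior is exactly right, how many replications does the best possible procedure need for a correct selection from a large feasible region?*

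The closest result we know is that of Hajek [1987]. He considers a stationary Gaussian sequence of length $n$ with correlations $a^{|i-j|}$, observed without noise. He shows that about $(1-\alpha)\,n\log(1/a)/\log\log n$ observations are necessary and sufficient to locate its maximum with fixed probability $1-\alpha$. Search costs have also been studied for near-optimal paths in random trees [Pemantle, 2009, Addario-Berry and Maillard, 2020]. A separate literature chooses observations to minimize prediction variance. Johnson et al. [1990] relate that problem to covering when correlations are weak, and Mahalanabis and Štefankovič [2012] give approximation algorithms for GMRFs.

Our main contribution is to answer the question for every choice of positive conditional correlations under which the prior variance stays bounded as the lattice grows. Theorem 1 extends Hajek's theorem to all dimensions, to noisy output and to vanishing error probabilities. Theorem 2 treats the strongest correlations the model allows, where the behavior is different and changes at dimension four. This case matters because such models have substantial unconditional correlations only near the boundary of their parameter space [Besag and Kooperberg, 1995].

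A second contribution is the principle behind the constants. To reach a small error probability $\alpha$, a procedure must explain a fraction $\log(1/\alpha)/\log n$ of the prior variance at almost every solution. Once a fixed design has done so, the remaining search has negligible cost. The adaptive problem therefore reduces to a static design problem, which we solve asymptotically.

Section 2 states the results. Section 3 gives the lower bound, Section 4 gives the matching algorithm, and Section 5 summarizes. Proofs are in the Appendix.

## 2 A Framework for Counting Replications

### 2.1 The Prior and the Budget

Let $\mathcal X=\{1,\dots,N\}^d$ and $n=N^d$, with $d$ fixed and $N\to\infty$. The prior of Salemi et al. [2019] has constant mean. Its precision matrix has diagonal entries $\theta_0$, and entries $-\theta_0\theta_j$ for neighbors in coordinate $j$. After centering, rescaling and changing sign, we seek the maximizer $x^*$ of
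$$Y\sim\mathcal N(0,Q^{-1}),\qquad Q=(I-P)|_{\mathcal X\times\mathcal X},\qquad P(x,x\pm e_j)=\theta_j,$$
where all other entries of $P$ are zero. We fix $\theta_1,\dots,\theta_d>0$ and put $\kappa=2\sum_{j=1}^d\theta_j$.

The smallest eigenvalue of $Q$ is $1-\kappa\cos(\pi/(N+1))$, so the model exists for all $N$ exactly when $\kappa\le1$. We call it *subcritical* if $\kappa<1$ and *critical* if $\kappa=1$. In the critical case we assume $d\ge3$, since otherwise the variance is unbounded. The covariance function on $\mathbb Z^d$ is
$$G(x)=\sum_{t\ge0}P^t(0,x),\qquad g\triangleq G(0)<\infty .$$

A replication at $x$ returns $Y(x)$ plus independent $\mathcal N(0,\tau^2)$ noise, with $\tau\ge0$ fixed. A *procedure with budget $k$* makes at most $k$ replications and then selects any solution $\hat x$. It may be adaptive and randomized, and may know all the parameters. Let $k^*(\alpha)$ be the least budget for which some procedure has $\Pr\{\hat x\ne x^*\}\le\alpha$, where the probability includes the draw of $Y$.

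We allow $\alpha$ to depend on $n$, and write
$$r_\alpha=\frac{\log(1/\alpha)}{\log n}.$$

### 2.2 Subcritical Priors

When $\kappa<1$, correlations decay exponentially in the norm
$$\|x\|=\max\Big\{\zeta\cdot x:\ 2\sum_j\theta_j\cosh\zeta_j\le1\Big\}.$$
Let $K$ be its unit ball. Consider discrete sets $\Omega\subset\mathbb R^d$ that are periodic under $L\mathbb Z^d$ for some $L>0$. Let $\nu(\alpha)$ be the infimum of the number of points per unit volume over those $\Omega$ for which $\Omega+K$ leaves at most a fraction $\alpha$ of space uncovered.

**Theorem 1.** *Let $\kappa<1$ and $d\ge1$. For fixed $\alpha\in(0,1)$,*
$$k^*(\alpha)\sim\nu(\alpha)\,n\Big(\frac{2}{\log\log n}\Big)^d .$$
*If $\alpha\to0$ and $r_\alpha\to0$, then $k^*(\alpha)\sim\nu(0)\,n\,\big(2/\log(1/r_\alpha)\big)^d$.*

For $d=1$ we have $\nu(\alpha)=(1-\alpha)/\operatorname{vol}K$, which gives Hajek's formula. In general this linear law holds while $1-\alpha$ is below the translative packing density of $K$. At higher confidence the translates must overlap, and $\nu(0)\operatorname{vol}K$ is the translative covering density of $K$. The noise variance has no first-order effect.

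### 2.3 Critical Priors

Put $\gamma=(\theta_1\cdots\theta_d)^{1/d}$. Throughout the paper we write $|x|=(\gamma\sum_jx_j^2/\theta_j)^{1/2}$ for points $x$ of $\mathbb R^d$. A volume-preserving linear map turns this norm into the Euclidean norm. When $\kappa=1$, Theorem 4.3.1 of Lawler and Limic [2010] gives
$$G(x)\sim A|x|^{2-d}\quad\text{as }|x|\to\infty,\qquad A=\frac{\Gamma(d/2-1)}{4\pi^{d/2}\gamma}. \tag{1}$$

For $d\ge5$ put $s=2d-4$, so that $s>d$. By Theorem 2.2 of Borodachov et al. [2018], there is a *Riesz polarization constant* $\sigma=\sigma_{s,d}\in(0,\infty)$ such that
$$\max_{\omega_1,\dots,\omega_m\in B}\ \min_{x\in B}\ \sum_{i=1}^m|x-\omega_i|^{-s}\sim\sigma m^{s/d}\quad\text{as }m\to\infty \tag{2}$$
for every compact $B\subset\mathbb R^d$ of volume one whose boundary has measure zero. Define
$$f(r)=\begin{cases}16\pi^2\gamma^3g^2(g+\tau^2)\,r^2,&d=3,\\[4pt] 32\pi^2\gamma^2g(g+\tau^2)\,\dfrac{r}{\log(1/r)},&d=4,\\[8pt] \Big(\dfrac{g(g+\tau^2)}{A^2\sigma}\,r\Big)^{d/(2d-4)},&d\ge5.\end{cases}$$

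**Theorem 2.** *Let $\kappa=1$ and $d\ge3$. If $\alpha\to0$ and $r_\alpha\to0$, then*
$$k^*(\alpha)\sim n f(r_\alpha).$$
*For fixed $\alpha\in(0,1)$, $k^*(\alpha)=\Theta\big(nf(1/\log n)\big)$. With budget $o(nf(1/\log n))$, the probability of correct selection tends to zero.*

Here both confidence and noise affect the leading term. For example, with $d=3$, equal $\theta_j$ and no noise, $g\approx1.516$ and the budget is asymptotically about $2.55\,n\,(\log(1/\alpha)/\log n)^2$.

## 3 From Adaptive Search to Static Design

A *design* $D$ is a multiset of solutions, with one element for each replication. Let $G_D$ be the conditional covariance matrix of $Y$ given the output, and define the *variance deficit*
$$\Delta_D(x)=g-G_D(x,x)\ge0 .$$
The deficit does not depend on the observed values. Nevertheless, it limits every adaptive procedure.

**Proposition 1.** *Fix $a\in(0,1)$, let $r\to0$, and put $b=r\log n$. Suppose that every design with $|D|\le k$ leaves at least $an$ solutions with $\Delta_D(x)\le gr$. Then every procedure with budget $k$ has error probability at least $a-o(1)$ if $b\to0$, and at least $e^{-(1+o(1))b}$ if $b\to\infty$.*

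In particular, the bound applies to GMIA under any stopping rule.

We next bound the deficit that $pn$ replications can produce at almost all solutions of a critical field. Put $\chi=1/(g+\tau^2)$ and
$$v(p)=\begin{cases}A\sqrt{\chi p/\gamma},&d=3,\\ \tfrac12\pi^2\chi A^2\,p\log(1/p),&d=4,\\ \chi A^2\sigma\,p^{s/d},&d\ge5.\end{cases}$$
The function $f$ was chosen so that $v(f(r))\sim gr$ as $r\to0$.

**Proposition 2.** *Let $\kappa=1$, $p\to0$ and $p\ge(\log n)^{-3}$. The following hold uniformly over designs with $|D|\le pn$.*

*(i) For each $\eta>0$ there is $a>0$ such that, for large $n$, at least $an$ solutions have $\Delta_D(x)\le(1+\eta)v(p)$.*

*(ii) If $L\to\infty$, then $n-o(n)$ solutions have $\Delta_D(x)\le Lv(p)$.*

The three cases reflect where the information about a solution comes from. For $d\ge5$, $G^2$ is summable and the nearest design points dominate. For $d=3$, the information comes from many design points at distance of order $p^{-1/2}$. For $d=4$, all dyadic scales between $p^{-1/4}$ and $p^{-1/2}$ contribute equally.

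## 4 A Multiresolution Screening Algorithm

The algorithm combines the region-level guidance proposed by Salemi et al. [2019] with repeated thresholding, as in the distilled sensing of Haupt et al. [2011].

Let $\mathcal X^\circ$ be the set of *interior* solutions, those at distance at least $\sqrt N$ from $\mathbb Z^d\setminus\mathcal X$. A *screen of strength $r$* on $V\subseteq\mathcal X^\circ$ consists of a set $D\subseteq\mathcal X$ and a statistic $T(x)$ for each $x\in V$. Each point of $D$ supplies one replication. The statistic $T(x)$ is a fixed linear combination of the replications within distance $(\log n)^2$ of $x$, with
$$\operatorname{Var}T(x)=1,\qquad\operatorname{Corr}(T(x),Y(x))\ge\sqrt r .$$
Solutions that share a statistic form a region.

The inputs are a budget, a tolerance $\eta$, and screens $(D_j,T_j)$ on $V$ of strengths $r_j$, for $0\le j<J$. Different screens use different replications. We append a screen $J$ in which $D_J=V$ and $T_J(x)$ is a single standardized replication at $x$. For large $n$ it has strength $r_J=g\chi/2$.

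**Multiresolution Screening**

0. Set $S=V$. If the budget is ever exhausted, stop and select arbitrarily.
1. For $j=0,1,\dots,J$ in turn:
   - (a) Make the replications needed to compute $T_j(x)$ for all $x\in S$.
   - (b) Remove from $S$ every $x$ with $T_j(x)<z_j\triangleq\eta\sqrt{2r_j\log n}$.
2. Make $\lceil n^{c_1}\rceil$ replications at each solution in $S\cup(\mathcal X\setminus\mathcal X^\circ)$, where $c_1=\frac12\min\{\eta^2r_J,1/(2d)\}$.
3. Select the solution with the largest sample mean in Step 2.

For $j\ge1$ and $y\in D_j$, let $\mathcal T_j(y)$ be the set of distinct statistics $T_{j-1}(x)$ such that $T_j(x)$ uses $y$. Screen $j$ simulates $y$ only if one of these statistics passed its threshold.

**Proposition 3.** *Fix $\eta\in(0,1/10)$ and $C_0<\infty$. Let $r\to0$, $b=r\log n\to\infty$ and $k\ge nr^3$. Suppose that*

1. *$r_j\ge2^jr$ for $0\le j<J$, and $r_{J-1}\ge r\log(1/r)$;*
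2. *$|D_j|\le C_0^{\,j}k$ for $0\le j<J$;*
3. *$|\mathcal T_j(y)|\le C_0$ for $1\le j<J$ and $y\in D_j$.*

*Then, for large $n$, the algorithm with budget $(1+\eta)k$ satisfies*
$$\Pr\{\hat x\ne x^*\}\le\Pr\{x^*\in\mathcal X^\circ\setminus V\}+e^{-(1-5\eta)b}.$$

**Proposition 4.** *Let $\kappa=1$, $r\to0$ and $r\log n\to\infty$. For each fixed $\eta>0$ there are screens on $V=\mathcal X^\circ$ that satisfy Conditions 1–3 with $k=(1+2\eta)nf(r)$, for large $n$.*

Thus an asymptotically optimal procedure can fix almost all of its replications in advance.

## 5 Summary

We determined the simulation budget for correct selection under the nearest-neighbor GMRF prior. In every case covered, a vanishing fraction of the solutions suffices, but the saving over exhaustive simulation is at most of order $(\log n)^2$. The constants come from a static design problem, and a multiresolution algorithm attains them.

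The results concern exact selection rather than selection within an indifference zone. They are limits in which $\log n$ or $\log\log n$ is the large parameter, and we make no claim of numerical accuracy for moderate $n$. For critical priors and fixed $\alpha$ we obtained the order of the budget but not its constant.

# Appendix

Positive constants $c$ and $C$ may change from line to line. They may depend on the model and on fixed tolerances, but not on $n$ or the procedure. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

## A Preliminary Lemmas

Let $W$ be the diagonal matrix of multiplicities of $D$, divided by $\tau^2$. Given the output, $Y$ is Gaussian with precision $\bar Q=Q+W$. This remains true for adaptive designs, because the sampling rule contributes no factor involving $Y$ to the likelihood. For $\tau=0$, formulas are read as limits.

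Expanding $\bar Q^{-1}$ expresses $G_D(x,y)$ as a sum over paths in $\mathcal X$ from $x$ to $y$. Each step has its weight under $P$, and each visit to a point $z$ contributes $(1+W_{zz})^{-1}$. Let $\rho=G/g$, the hitting probability for the walk with transition matrix $P$, which is killed at rate $1-\kappa$ per step. Splitting paths at their first visit to $y$ gives
$$0\le G_D(x,y)\le\rho(x-y)G_D(y,y)\le G(x-y). \tag{3}$$

Now confine the paths defining $G(x-y)$ to a set $B$ containing $x$ and $y$. Splitting the paths from $y$ at their first exit shows that this removes at most $\max_{z\notin B}G(z-x)$ from the sum. By transience and (1), or by killing when $\kappa<1$, there is $\rho_0<1$ with $\rho(x)\le\min\{\rho_0,C/|x|\}$ for $x\ne0$. Hence
$$G_\emptyset(x,y)\ge G(x-y)-C/\sqrt N\quad(x\in\mathcal X^\circ),\qquad|\mathcal X\setminus\mathcal X^\circ|\le Cn/\sqrt N. \tag{4}$$

The first lemma is a local, noisy form of the diminishing-returns property in Mahalanabis and Štefankovič [2012].

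**Lemma 1.** *For $x\in\mathcal X^\circ$ and $0<\ell\le\sqrt N$,*
$$\Delta_D(x)\le\max_{|z|\ge\ell}G(z)+\chi\sum_{y\in D:\,|y-x|<\ell}G(x-y)^2 .$$

*Proof.* Confining paths to $\{y:|y-x|<\ell\}$ can only decrease $G_D(x,x)$. Without observations, the confined field has variance at least $g-\max_{|z|\ge\ell}G(z)$ at $x$. Add the observations one at a time. If $G'$ is the current covariance, then (3) holds for $G'$, and a replication at $y$ reduces the variance at $x$ by
$$\frac{G'(x,y)^2}{G'(y,y)+\tau^2}\le\rho(x-y)^2\frac{G'(y,y)^2}{G'(y,y)+\tau^2}\le\chi G(x-y)^2. \qquad\square$$

**Lemma 2.** *Let $\kappa<1$. Then $\log G(x)\sim-\|x\|$ as $|x|\to\infty$, and $\nu$ is positive and continuous on $[0,1)$.*

*Proof.* Let $\zeta$ attain the maximum defining $\|x\|$. The numbers $\theta_je^{\pm\zeta_j}$ are the step probabilities of a random walk, which hits $x$ with probability $e^{\|x\|}\rho(x)$. Thus $G(x)\le ge^{-\|x\|}$.

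The Lagrange condition gives $x_j=2t\theta_j\sinh\zeta_j$ for some $t$ of order $|x|$. The step counts $\lceil t\theta_je^{\pm\zeta_j}\rceil$ therefore lead exactly to $x$. They are within $O(1)$ of their multinomial means, so by Stirling's formula they have probability at least $|x|^{-C}$ for large $|x|$. Hence $G(x)\ge|x|^{-C}e^{-\|x\|}$.

Clearly $\nu$ is nonincreasing and $\nu(\alpha)\ge(1-\alpha)/\operatorname{vol}K$. Adding independent uniform points of density $\delta$ to a large period cell shows that $\nu(\alpha e^{-\delta\operatorname{vol}K})\le\nu(\alpha)+\delta$. This proves continuity on $(0,1)$.

For continuity at zero, suppose $\Omega+K$ misses a fraction at most $\alpha$, and fix $\beta\in(0,1/2)$. Using a large multiple of the period, choose a maximal periodic set $F$ outside $\Omega+(1+\beta)K$ with mutual $\|\cdot\|$-distances greater than one. The sets $x+\beta K$, for $x\in F$, are disjoint and uncovered. Also $(\Omega\cup F)+(1+\beta)K$ covers space. Therefore
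$$\nu(0)\le(1+\beta)^d\Big(\nu(\alpha)+\frac{\alpha}{\beta^d\operatorname{vol}K}\Big).$$
Let $\alpha\to0$ and then $\beta\to0$. $\square$

**Lemma 3.** *(i) If $1\le b\le\log n$ and $n\bar\Phi(u)=2b$, then $\Pr\{\max Y<\sqrt g\,u\}\le e^{-b}+n^{-c}$ for large $n$.*

*(ii) For $\epsilon\le1$, the two largest values of $Y$ differ by at most $\epsilon$ with probability at most $C\epsilon\sqrt{\log n}$.*

*Proof.* (i) We use the normal comparison lemma [Leadbetter et al., 1983, Theorem 4.2.1]. Consider standard normal variables with correlations $\varrho_{xy}\in[0,\rho_1]$, where $\rho_1<1$, and thresholds at least $u$. The lemma says that their joint distribution function differs from the product of its marginals by at most
$$C(\rho_1)\sum_{x\ne y}\varrho_{xy}\,e^{-u^2/(1+\varrho_{xy})}.$$
Apply it to the standardized values on $\mathcal X^\circ$. By (4), the product of the marginals is $e^{-(2+o(1))b}$. Also $\varrho_{xy}\le(1+o(1))\rho(x-y)$ and $u^2\sim2\log n$. Pairs within distance $n^\delta$ contribute at most $n^{1+d\delta-2/(1+\rho_0)+o(1)}$, and the remaining pairs at most $n^{-\delta+o(1)}$. Choose $\delta$ small.

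(ii) Given the other values, $Y(x)\sim\mathcal N(m_x,1)$ with $|m_x|\le\max|Y|$. Put $M_x=\max_{y\ne x}Y(y)$. Since $\phi(t)/\bar\Phi(t)\le1+|t|$,
$$\Pr\{M_x<Y(x)\le M_x+\epsilon\}\le\epsilon\,\mathrm E\big[(2+|M_x-m_x|)\mathbf 1\{x^*=x\}\big].$$
Sum over $x$ and use $\mathrm E\max|Y|\le C\sqrt{\log n}$. $\square$

## B Proof of Proposition 1

Fix $z\ge1$. Let $\mathcal F$ be the final history, including any randomization, $D$ the final design, and $M(x)=\mathrm E[Y(x)\mid\mathcal F]$.

The successive conditional means of $Y(x)$ form a martingale. The conditional variance of each increment equals the increase in the deficit, which is known before the replication is made. Stop the martingale just before the deficit would exceed $gr$. Its second moment is then at most $gr$, so
$$\Pr\{\Delta_D(x)\le gr,\ |M(x)|>z\sqrt{gr}\}\le z^{-2}. \tag{5}$$

Let $H_x\in\mathcal F$ be the event that $\Delta_D(x)\le gr$, $|M(x)|\le z\sqrt{gr}$ and $\hat x\ne x$. Define $t_0$ by $n\bar\Phi(t_0)=z$, and put $t_1=\sqrt{2\log n}$. On $H_x$, the conditional density $q_x$ of $Y(x)/\sqrt g$ satisfies, for $t\in[t_0,t_1]$,
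$$q_x(t)\ge\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(t+z\sqrt r)^2}{2(1-r)}\Big)\ge e^{-\Lambda}\phi(t),\qquad\Lambda=\frac{b+z\sqrt{2b}+z^2r/2}{1-r}. \tag{6}$$

We must also show that the value $\sqrt g\,t$ would make $x$ optimal. Put $L=\log\log n$, and define two events that do not involve the procedure:
$$B(t)=\{\max Y<\sqrt g\,t\},$$
$$B_x(t)=\big\{|Y(x)|\le\sqrt g\,L,\ \ Y(y)/\sqrt g<t-(t+L)\rho(y-x)\text{ for all }y\ne x\big\}.$$

On $H_x$, write $Y=R+Y(x)h$ with $h=G_D(\cdot,x)/G_D(x,x)$. Given $\mathcal F$, the residual $R$ is independent of $Y(x)$. By (3), $0\le h(y)\le\rho(y-x)$. So on $B_x(t)$, every $y\ne x$ satisfies
$$R(y)+\sqrt g\,t\,h(y)=Y(y)+(\sqrt g\,t-Y(x))h(y)<\sqrt g\,t .$$
It follows that $\Pr\{x^*=x\mid\mathcal F\}\ge\int_{t_0}^{t_1}q_x(t)\Pr\{B_x(t)\mid\mathcal F\}\,dt$. Together with (6), this gives
$$\Pr\{\hat x\ne x^*\}\ge e^{-\Lambda}\int_{t_0}^{t_1}\phi(t)\sum_x\Pr\{H_x\cap B_x(t)\}\,dt. \tag{7}$$

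Next,
$$\Pr\{B(t)\setminus B_x(t)\}\le2\bar\Phi(L)+\sum_{y\ne x}\Pr\{t-(t+L)\rho(y-x)\le Y(y)/\sqrt g<t\}.$$
Each of the $O(n^{d\delta})$ terms with $|y-x|\le n^\delta$ is at most $n^{-(1-\rho_0)^2+o(1)}$. Each other term integrates a density at most $n^{-1+o(1)}$ over an interval of length at most $n^{-\delta+o(1)}$. Choosing $\delta$ small shows that the bound is $o(1)$, uniformly in $x$ and $t\in[t_0,t_1]$.

The covariances are nonnegative and the variances are at most $g$, so Slepian's inequality gives $\Pr\{B(t)\}\ge\Phi(t)^n$. On every sample path at least $an$ solutions have deficit at most $gr$, and only one is selected. Using (5),
$$\sum_x\Pr\{H_x\cap B_x(t)\}\ge n\big(a\Phi(t)^n-z^{-2}-o(1)\big).$$
Finally, $\int_{t_0}^{t_1}n\phi\,\Phi^n\to1-e^{-z}$ and $\int_{t_0}^{t_1}n\phi\le z$. Hence (7) yields
$$\Pr\{\hat x\ne x^*\}\ge\big(a-2/z-o(1)\big)e^{-\Lambda}.$$
If $b\to0$, then $\Lambda\to0$ and $z$ may be taken arbitrarily large. If $b\to\infty$, take $z=4/a$ and note that $\Lambda\sim b$. $\square$

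## C Proof of Proposition 2

For $d=3,4$ we show that the sum of $\Delta_D$ over some set of $n-o(n)$ solutions is at most $(1+o(1))nv(p)$. Both assertions then follow from Markov's inequality.

**Dimension three.** We use plane waves with a small hole cut around each design point, in the spirit of the test functions of Cioranescu and Murat [1997]. Let
$$\mathcal E(w,w')=\sum_{x,j}\theta_j\,(w(x+e_j)-w(x))(w'(x+e_j)-w'(x)),$$
which equals $w^\top(I-P)w'$ when $w$ has finite support. Fix $\epsilon\in(0,g)$ and put
$$h_0=(G-\epsilon)_+,\qquad\chi_\epsilon=(g+\tau^2-\epsilon)^{-1},\qquad h=\chi_\epsilon h_0 .$$
The function $h$ has finite support and values in $[0,1]$. Comparing edge by edge gives $\mathcal E(h_0,h_0)\le\mathcal E(h_0,G)=g-\epsilon$. Therefore
$$\mathcal E(h,h)+\tau^{-2}(1-h(0))^2\le\chi_\epsilon .$$
When $\tau=0$ we have $h(0)=1$ and omit the second term.

Define $w(x)=\min\{\mathbf 1_{\mathcal X}(x),\ \min_{y\in D}(1-h(x-y))\}$. A squared increment of a minimum is at most the sum of the squared increments of its arguments. Thus
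$$w^\top\bar Qw\le n\mu,\quad\text{where }\mu\triangleq\chi_\epsilon p+C/N,\qquad\text{and}\qquad\sum_xw(x)\ge n(1-Cp).$$

For $\xi\in[-\pi,\pi]^3$, put $\psi(x)=e^{i\xi\cdot x}$ and $\lambda(\xi)=\sum_j2\theta_j(1-\cos\xi_j)$. The pointwise product $\psi w$ satisfies
$$(\psi w)^*\bar Q(\psi w)=w^\top\bar Qw+\sum_j2\theta_j(1-\cos\xi_j)\sum_xw(x)w(x+e_j)\le n(\mu+\lambda(\xi)).$$
By the Cauchy–Schwarz inequality,
$$\psi^*G_D\psi\ge\frac{(\sum_xw(x))^2}{(\psi w)^*\bar Q(\psi w)}\ge\frac{n(1-Cp)^2}{\mu+\lambda(\xi)} .$$
The average of the left side over $\xi$ is $\operatorname{tr}G_D$, and the average of $1/\lambda$ is $g$. Consequently
$$\frac1n\sum_x\Delta_D(x)\le Cp+\int_{[-\pi,\pi]^3}\frac{\mu}{\lambda(\lambda+\mu)}\frac{d\xi}{(2\pi)^3}.$$
Rescale $\xi$ by $\sqrt\mu$. By dominated convergence the integral is asymptotic to
$$\frac{\sqrt\mu}{2\pi^2\gamma}\int_0^\infty\frac{dt}{\gamma t^2+1}=A\sqrt{\mu/\gamma}.$$
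Since $\epsilon$ is arbitrary, this proves the required bound.

**Dimension four.** Put $\ell_0=p^{-1/4}/\log(1/p)$. Discard the solutions outside $\mathcal X^\circ$ and those within distance $\ell_0$ of $D$. There are $o(n)$ of them. By Lemma 1 with $\ell=p^{-1/2}$, the sum of the remaining deficits is at most
$$Cnp+\chi pn\sum_{\ell_0\le|y|<\ell}G(y)^2\sim2\pi^2\chi A^2pn\log(\ell/\ell_0)\sim nv(p).$$

**Dimensions five and higher.** Let $U(x)=\sum_{y\in D}|x-y|^{-s}$. If $U(x)=o(1)$, then the distance from $x$ to $D$ diverges. For such $x\in\mathcal X^\circ$, Lemma 1 and (1) give
$$\Delta_D(x)\le C/\sqrt N+(1+o(1))\chi A^2U(x). \tag{8}$$

For (i), put $t=(1+\eta/2)\sigma p^{s/d}$ and $\ell=t^{-1/s}$. Let $F$ be a maximal $\ell$-separated subset of $\{x\in[0,N]^d:U(x)<t\}$. Adding $F$ to $D$ makes $U$ at least $t$ throughout $[0,N]^d$. By (2),
$$t\le(1+o(1))\,\sigma\,(p+|F|/n)^{s/d},$$
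so $|F|\ge cpn$.

Every point of $F$ is farther than $\ell$ from $D$. Hence $U\le(1-\beta)^{-s}t$ within distance $\beta\ell$ of $F$. For fixed $\beta<1/2$ these balls are disjoint, and each contains at least $c/p$ solutions. Taking $\beta$ small and applying (8) proves (i).

For (ii), discard the non-interior solutions and the $O(\beta^dn)$ solutions within distance $\beta p^{-1/d}$ of $D$. By Lemma 1, the sum of the remaining deficits is at most $C\beta^{d-s}p^{s/d}n+Cn/\sqrt N$. Apply Markov's inequality, then let $n\to\infty$ and $\beta\to0$ in that order. $\square$

## D Proof of Proposition 3

Generate all potential replications in advance, so that every $T_j(x)$ is defined, and run the algorithm without its budget limit. We bound the probability of exceeding the budget and the probability of a wrong selection. Strengths cannot exceed one, so $J=O(\log\log n)$. Also $k\ge n/(\log n)^3$, and $n^{-c}=o(e^{-b})$ for every fixed $c>0$.

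**Cost.** Screen 0 costs at most $k$. The later screens cost at most
$$Z=\sum_{j=1}^J\ \sum_{y\in D_j}\ \sum_{T\in\mathcal T_j(y)}\mathbf 1\{T\ge z_{j-1}\}.$$
Each $T$ is standard normal, and $|\mathcal T_J(y)|=1$. Conditions 1–3 give
$$\mathrm EZ\le k\sum_{j\ge1}C_0^{\,j+1}e^{-\eta^22^{j-1}b}+nr^{\eta^2b}=o(k).$$

Because $Q\preceq2I$, replications at distinct solutions have covariance matrix at least $I/2$. The squared coefficients of each statistic therefore sum to at most 2, and their absolute values sum to at most $(\log n)^C$. A statistic in $\mathcal T_j(y)$ is supported within distance $2(\log n)^2$ of $y$. Thus statistics attached to points more than $\sqrt N$ apart have correlation at most $(\log n)^C/\sqrt N$ in absolute value.

For jointly normal variables, the covariance of two threshold indicators is at most the absolute correlation. The remaining pairs of indicators number at most $n^{3/2+o(1)}$. Hence $\operatorname{Var}Z\le n^{2-c}$, and Chebyshev's inequality gives $\Pr\{Z>\eta k/2\}\le n^{-c}$.

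The expected number of solutions in Step 2 is at most $n^{1-\eta^2r_J}+Cn/\sqrt N\le Cn^{1-2c_1}$. By Markov's inequality, that step costs more than $\eta k/2$ with probability at most $n^{-c}$.

**Selection.** Define $u$ by $n\bar\Phi(u)=2b$. For large $n$ we have $u\ge(1-\eta)\sqrt{2\log n}$. Let $x\in V$. Given any value $Y(x)\ge\sqrt g\,u$, the statistic $T_j(x)$ is normal with mean at least $\sqrt{r_j}\,u$ and variance at most one. It falls below $z_j$ with probability at most $n^{-(1-4\eta)r_j}$.

Summing over $j$, such a solution is removed with conditional probability at most $2e^{-(1-4\eta)b}$. Since $\sum_x\Pr\{Y(x)\ge\sqrt g\,u\}\le2b$, Lemma 3(i) gives
$$\Pr\{x^*\in V\text{ and }x^*\text{ is removed}\}\le e^{-b}+n^{-c}+4be^{-(1-4\eta)b}.$$

Except with probability $n^{-c}$, all sample means in Step 2 are within $n^{-c_1/3}$ of their targets. By Lemma 3(ii), except with probability $n^{-c}$, the two largest values of $Y$ differ by more than twice this amount. On these events, $x^*$ is selected whenever it reaches Step 2. Adding the exceptional probabilities proves the proposition. $\square$

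## E Proof of Proposition 4

Let $J$ be the least integer with $2^{J-1}\ge\log(1/r)$, and put $r_j=2^jr$ for $j<J$. These strengths tend to zero uniformly.

Consider a statistic with weights $w_y\ge0$ on distinct points within distance $(\log n)^2$ of an interior solution $x$. By (1), (3) and (4),
$$g\operatorname{Corr}(T,Y(x))^2\ge(1-o(1))\,\frac{\big(\sum_yw_yG(x-y)\big)^2}{\chi^{-1}\sum_yw_y^2+\sum_{y\ne y'}w_yw_{y'}G(y-y')}. \tag{9}$$
Below, a *grid of density $p$* means $\mathcal X\cap\lceil p^{-1/d}\rceil\mathbb Z^d$. When $\mathcal X^\circ$ is partitioned by cubes, $x_0$ denotes a fixed interior solution in the cube containing $x$.

For $d\ne4$ and any fixed $\epsilon>0$, we construct a screen with at most $(1+o(1))pn$ points and strength at least $(1-\epsilon)v(p)/g$. Its statistics have range $O(\ell)$, and the solutions in any ball of radius $O(\ell)$ share $O(1)$ statistics. Here $\ell=p^{-1/2}$ for $d=3$, and $\ell=p^{-1/d}$ for $d\ge5$. Taking $p=(1+\eta)f(r_j)$ and $\epsilon$ small gives Conditions 1 and 2. Condition 3 follows because $\ell$ decreases with $j$.

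**Dimension three.** Use a grid of density $p$ and cubes of side $\beta\ell$. Take $w_y=F((y-x_0)/\ell)$, where $F\ge0$ is continuous with compact support in $\mathbb R^3\setminus\{0\}$. Put $\mathcal G(y)=A/|y|$. The mesh is $o(\ell)$ and $p\ell^2=1$, so Riemann sums give
$$\sum_yw_yG(x-y)\ge(1-O(\beta)-o(1))\int F\mathcal G,\qquad\sum_yw_y^2\sim\ell\int F^2,$$
$$\sum_{y\ne y'}w_yw_{y'}G(y-y')\sim\ell\int F\,(\mathcal G*F).$$
The singularity in the last sum is harmless, because pairs within distance $\delta\ell$ contribute $O(\delta^2\ell)$. The right side of (9) is therefore at least
$$(1-O(\beta)-o(1))\,\sqrt p\ \frac{(\int F\mathcal G)^2}{\int F\,(\chi^{-1}F+\mathcal G*F)}. \tag{10}$$

Let $m=\sqrt{\chi/\gamma}$ and $F_0(y)=\chi\mathcal G(y)e^{-m|y|}$. Then $F_0/\chi$ is the Green function of $\chi-\sum_j\theta_j\partial_j^2$, and the resolvent identity reads $\chi^{-1}F_0+\mathcal G*F_0=\mathcal G$. At $F_0$ the quotient in (10) equals
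$$\int F_0\mathcal G=\frac{4\pi\chi A^2}{m}=A\sqrt{\chi/\gamma}.$$
Approximate $F_0$ from below by admissible $F$, using monotone convergence, and then choose $\beta$ small. This makes (10) at least $(1-\epsilon)v(p)$.

**Dimensions five and higher.** By (2) and a small perturbation, there are distinct points $\omega_1,\dots,\omega_m$ in the open unit cube such that
$$\sum_i|x-\omega_i|^{-s}\ge(1-\epsilon/3)\sigma m^{s/d}\qquad\text{for all }x\in[0,1]^d .$$
Tile by cubes of side $\lceil(m/p)^{1/d}\rceil$. In each cube contained in $\mathcal X$, place a scaled and rounded copy $y_1,\dots,y_m$ of these points. For $x$ in that cube,
$$\sum_iG(x-y_i)^2\ge(1-\epsilon/3-o(1))A^2\sigma p^{s/d}.$$
Indeed, if some $y_i$ is within distance $\sqrt\ell$ of $x$, then that term alone suffices. Otherwise (1) applies to every term.

Fix a fine finite net of nonnegative unit vectors in $\mathbb R^m$. As weights for $x$, use the element of the net closest in direction to $(G(x-y_i))_i$. The denominator of (9) is $\chi^{-1}+o(1)$, so its right side is at least $(1-\epsilon)v(p)$. Each cube has only $O(1)$ statistics.

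**Dimension four.** Here successive screens use adjacent ranges of scales. For small fixed $\epsilon>0$, put
$$p_0=(1+\eta)f(r),\qquad p_j=4^jp_0/\epsilon\quad(j\ge1),$$
$$R_{-1}=r^{-1/2+\epsilon},\qquad R_j=r^{-1/4-\epsilon-\epsilon2^{-j}}\quad(j\ge0).$$
Screen $j$ uses a grid of density $p_j$, cubes of side $\epsilon R_j$, and weights
$$w_y=|y-x_0|^{-2}\,\mathbf 1\{R_j\le|y-x_0|\le R_{j-1}\}.$$

Uniformly over $j<J$, we have $p_j=r^{1+o(1)}$, the mesh is $o(R_j)$, and $\log(R_{j-1}/R_j)\ge\epsilon/2$. Hence
$$\sum_yw_y^2\sim2\pi^2p_j\log(R_{j-1}/R_j),\qquad\sum_yw_yG(x-y)\ge(1-O(\epsilon))A\sum_yw_y^2 .$$
Since $2w_yw_{y'}\le w_y^2+w_{y'}^2$, the off-diagonal sum in (9) is at most $Cp_jR_{j-1}^2\sum_yw_y^2=o(\sum_yw_y^2)$. The strength of screen $j$ is therefore at least
$$(1-O(\epsilon))\frac{2\pi^2\chi A^2}{g}\,p_j\log\frac{R_{j-1}}{R_j}=(1-O(\epsilon))\,4r\,\frac{p_j}{f(r)}\,\frac{\log(R_{j-1}/R_j)}{\log(1/r)} .$$
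The last ratio is $1/4-3\epsilon$ for $j=0$ and $\epsilon2^{-j}$ for $j\ge1$. For small $\epsilon$ the strength is thus at least $2^jr$, which gives Condition 1.

Condition 2 is immediate. The solutions whose $j$th statistic uses $y$ lie within distance $O(R_{j-1})$ of $y$. They meet $O(1)$ cubes of screen $j-1$, which gives Condition 3. $\square$

## F Proofs of the Theorems

Fix a small $\eta>0$ throughout.

**Theorem 1, lower bound.** If $\alpha$ is fixed, let $r=1/\log n$ and choose $a\in(\alpha,1)$. If $\alpha\to0$, let $r=r_\alpha$ and choose any $a\in(0,1)$. Put $\ell=\frac{1+\eta}2\log(1/r)$, and suppose $|D|\le k=(1-\eta)\nu(a)n/\ell^d$.

The periodic set $\ell^{-1}(D+N\mathbb Z^d)$ has density less than $\nu(a)$. So more than a fraction $a$ of $(0,N]^d$ is at $\|\cdot\|$-distance greater than $\ell$ from $D$. After rounding, at least $an$ solutions are at distance greater than $\ell-C$. By Lemmas 1 and 2, the deficits of the interior ones sum to at most
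$$Cn/\sqrt N+\chi k\sum_{\|y\|>\ell-C}G(y)^2\le nr^{1+\eta-o(1)} .$$
Thus $(a-o(1))n$ solutions have $\Delta_D(x)\le gr^{1+\eta/2}$.

For fixed $\alpha$, Proposition 1 with $r^{1+\eta/2}$ in place of $r$ gives error probability at least $a-o(1)>\alpha$. For $\alpha\to0$, the same proposition with $r/2$ gives error probability at least $\alpha^{1/2+o(1)}>\alpha$. Hence $k^*(\alpha)>k$. Let $\eta\downarrow0$ and $a\downarrow\lim\alpha$, and use the continuity of $\nu$.

**Theorem 1, upper bound.** If $\alpha$ is fixed, let $r=\log\log n/\log n$ and choose $a\in(0,\alpha)$. If $\alpha\to0$, let $r=2r_\alpha$ and $a=0$. Choose a periodic $\Omega$ with density at most $\nu(a)+\eta$ and uncovered fraction at most $a$. Put $\ell=\frac{1-\eta}2\log(1/r)$.

Translate $\ell\Omega$ by a uniform random vector in its period cell. Let $V$ be the set of interior solutions within $\|\cdot\|$-distance $\ell$ of the translate. The translation is independent of $Y$, so $\Pr\{x^*\in\mathcal X^\circ\setminus V\}\le a$.

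Round the translate to $\mathbb Z^d$ and intersect it with $\mathcal X$ to obtain $D_0$. Then $|D_0|\le k\triangleq(\nu(a)+2\eta)n/\ell^d$ for large $n$. Let $T_0(x)$ be the standardized replication at the design point nearest to $x$ in $\|\cdot\|$. By Lemma 2 and (4), this screen has strength at least $r^{1-\eta+o(1)}\ge r\log(1/r)$.

Proposition 3 applies with $J=1$, uniformly in the translation. With budget $(1+\eta)k$, the error probability is at most $a+n^{-(1-5\eta)r}\le\alpha$ for large $n$. Let $\eta\downarrow0$, and for fixed $\alpha$ let $a\uparrow\alpha$. $\square$

**Theorem 2.** First let $\alpha\to0$ and $r_\alpha\to0$. For $p=(1-\eta)f(r_\alpha)$ we have $v(p)\le(1-\eta/2+o(1))gr_\alpha$. By Proposition 2(i), every design of size at most $pn$ leaves a fixed positive fraction of the solutions with deficit at most $(1-\eta/4)gr_\alpha$. Proposition 1 then gives error probability at least $\alpha^{1-\eta/4+o(1)}>\alpha$.

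Conversely, apply Propositions 3 and 4 with $r=r_\alpha/(1-5\eta)$. They give error probability at most $\alpha$ with budget $(1+O(\eta))nf(r_\alpha)$. Since $\eta$ is arbitrary, $k^*(\alpha)\sim nf(r_\alpha)$.

Next let $k=o(nf(1/\log n))$ and $p=\max\{k/n,(\log n)^{-3}\}$. Then $v(p)\log n\to0$. Apply Proposition 2(ii) with $L\to\infty$ so slowly that $Lv(p)\log n\to0$. Proposition 1 now applies with every $a<1$, so the error probability tends to one. Applied along subsequences, this also gives the lower bound for fixed $\alpha$.

Finally, suppose that $k^*(\alpha)/(nf(1/\log n))\to\infty$ along a subsequence, for some fixed $\alpha$. Choose $\alpha_n\to0$ so slowly that $r_{\alpha_n}\to0$ and $nf(r_{\alpha_n})=o(k^*(\alpha))$ along that subsequence. This contradicts $k^*(\alpha)\le k^*(\alpha_n)\sim nf(r_{\alpha_n})$, and proves the upper bound for fixed $\alpha$. $\square$
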